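# Loss of memory of the initial datum in optimal control of semilinear parabolic equations with a randomly perturbed target

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study tracking problems for a monotone semilinear parabolic equation, with a Tikhonov term and controls valued in a bounded convex set. These problems are nonconvex, and an arbitrarily small error in the initial datum can change the solution on a time scale comparable to the horizon. We show that this effect disappears once the target is perturbed by an arbitrarily weak uniform noise, carried by a large enough finite number of modes per unit of time. For every bounded nominal target, global solutions forget their initial datum and their horizon, to accuracy $\varepsilon$, within an expected time $O(\log(1/\varepsilon))$. For steady or periodic nominal targets, almost surely all global solutions approach one trajectory exponentially fast. If the control set is also polyhedric, the rate is at least proportional to the noise amplitude. No smallness, controllability or second order condition is assumed.

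**Keywords:** optimal control, sensitivity analysis, turnpike property, random perturbation, polyhedricity.

## 1. Introduction and assumptions

The initial state of a controlled system is seldom known exactly, so one needs to know how much an error in it affects the optimal control, and for how long. Bergounioux & Merabet (2000) treated the first question for semilinear parabolic equations. On a fixed horizon, and under a second order sufficient condition, they obtained a local Lipschitz estimate. For polyhedric constraints they also expanded the optimal value to second order. This paper treats the second question, for global solutions and errors of any size. Although the state equation is a contraction, optimization can create a permanent memory (Section 3.4).

Decay of sensitivity in time is the subject of turnpike theory. For semilinear equations, exponential estimates were obtained for small data by Porretta & Zuazua (2016). Trélat, Zhang & Zuazua (2018) and Grüne, Schaller & Schiela (2021) proved them locally, near an extremal whose linearization is assumed to be nondegenerate. Pighin (2021) allows arbitrary initial data for small targets and lists large targets as an open problem. The global result of Trélat, Zeng & Zhang (2026) for the Burgers equation also requires a small target.

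The closest results without smallness concern randomly forced Lagrangian systems on a finite dimensional torus. They are due to E, Khanin, Mazel & Sinai (2000), Iturriaga & Khanin (2003), Khanin & Zhang (2017) and Iturriaga, Khanin & Zhang (2020). There the velocity is unconstrained. In several dimensions, exponential convergence is derived from Pesin theory, under a condition on the support of the noise. We take two ideas from these works: a random linear term in the cost produces quadratic growth, and the excess cost is a Lyapunov function. Our state space is infinite dimensional, the system need not be controllable, and the optimality system defines no smooth flow. Strict decay will therefore be obtained by a variational argument.

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded smooth domain and let $\alpha>0$. For integers $s<T$ the state equation is

$$\partial_ty+Ay+f(y)=u\ \text{ in }\Omega\times]s,T[,\qquad y=0\ \text{ on }\partial\Omega,\qquad y(s)=g, \tag{1.1}$$

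and the control problem is

$$\min\ J(u)=\frac12\int_s^T\big(\|y-z_d\|^2+\alpha\|u\|^2\big)\,dt,\qquad u(t)\in U\ \text{ a.e.} \tag{$\mathcal P_g$}$$

Here $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$. Fix any $R\ge1$, and an orthonormal basis $(\phi_k)$ of $L^2(\Omega\times]0,1[)$ made of bounded functions. We assume the following throughout.

- **(H1)** $Ay=-\sum\partial_i(a_{ij}\partial_jy)+a_0y$ is uniformly elliptic, with $a_{ij},a_0\in L^\infty(\Omega)$ and $a_0\ge0$.
- **(H2)** $f\in C^2(\mathbb R)$ is nondecreasing.
- **(H3)** $U\subset L^2(\Omega)$ is nonempty, closed and convex. It is bounded in $L^r(\Omega)$ for some $r\geq 2$ with $r>N/2$.
- **(H4)** For $j\in\mathbb Z$ and $j\le t<j+1$,
$$z_d(x,t)=\bar z(x,t)+\sum_{k=1}^n\xi_{jk}\,\phi_k(x,t-j).$$
The nominal target $\bar z$ is deterministic, with $\|\bar z\|_{L^\infty(\Omega\times\mathbb R)}\le R$. The $\xi_{jk}$ are independent and uniform on $[-\sigma,\sigma]$. We require $n\ge n_0$, $0<\sigma\le1$ and $\sigma\sum_{k\le n}\|\phi_k\|_\infty\le1$.

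The integer $n_0$ is fixed in Lemma 3.2. It depends only on $\Omega,A,f,U,\alpha,R$ and the basis, so $\sigma$ may be arbitrarily small. The perturbation is drawn once and is known to the controller. Thus $(\mathcal P_g)$ is a deterministic problem for each $\xi$.

Our main result, Theorem 6.1, concerns steady or 1-periodic $\bar z$. Almost surely there is a pair $(y^*,u^*)$ such that every global solution of $(\mathcal P_g)$, for every $\|g\|_\infty\le R$ and all $s<T$, satisfies

$$\|y(t)-y^*(t)\|+\|u(t)-u^*(t)\|\le\Gamma_se^{-\lambda(t-s)}+\Gamma_Te^{-\lambda(T-t)}.$$

The $\Gamma_j$ form a stationary sequence of finite random variables, and $\lambda>0$ is deterministic. If $U$ is polyhedric, then $\lambda\ge c\sigma$. For arbitrary bounded $\bar z$, Theorem 5.1 bounds the forgetting time in probability.

Sections 2 and 3 contain the deterministic estimates. Section 4 shows that a long time window contracts a Lyapunov function with positive probability. Section 5 treats arbitrary nominal targets, and Section 6 periodic ones.

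Constants $C,c>0$ depend only on $\Omega,A,f,U,\alpha,R,n$ and the basis. Constants $C_\sigma,c_\sigma$ may also depend on $\sigma$. We use the completed product measure $\mathbb P$. Events defined below by a quantifier over trajectories and targets are analytic or coanalytic, hence measurable.

## 2. State equation properties

The facts in this section are standard. By (H1) there is $\mu\in]0,1]$ such that $\langle Aw,w\rangle\ge\mu\|w\|_{H^1}^2$ on $H^1_0(\Omega)$. The semigroup $S(t)=e^{-tA}$ and its adjoint are positive and contractive on $L^\infty$. For $2\le q\le\infty$, their norms from $L^q$ to $L^\infty$ are at most $Ct^{-N/(2q)}e^{-\mu t/2}$ (Ouhabaz, 2005, Chapters 4 and 6).

### 2.1. Bounds independent of the horizon

For $g\in L^\infty(\Omega)$ and a $U$-valued control, (1.1) has a unique bounded weak solution. On bounded time intervals, $u\mapsto y$ is continuous from the weak to the strong $L^2$ topology. By comparison and (H3),

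$$|y(t)|\le S(t-s)|g|+\int_s^tS(t-\tau)\big(|u(\tau)|+|f(0)|\big)\,d\tau\le S(t-s)|g|+M_0 \tag{2.1}$$

for some constant $M_0$. Two states driven by the same control satisfy

$$\|y_1(t)-y_2(t)\|\le e^{-\mu(t-s)}\|y_1(s)-y_2(s)\|. \tag{2.2}$$

Let $X$ be the set of $g\in L^\infty(\Omega)$ from which all controlled trajectories remain bounded by $M_0+R$. It is forward invariant, closed in $L^2(\Omega)$, and contains the ball $\|g\|_\infty\le R$.

REMARK 2.1 *By (2.1), a trajectory from any $g\in L^\infty(\Omega)$ lies in $X$ after a time $C\log(2+\|g\|)$. The tail of an optimal control is optimal. Our forgetting estimates therefore apply to all bounded initial data after this delay, with the same $n_0$ and the same rates.*

### 2.2. The adjoint equation

Let $z$ be any target with $\|z\|_\infty\le R+1$, and let $y$ be an $X$-valued trajectory. The adjoint state solves

$$-\partial_tp+A^*p+f'(y)p=y-z,\qquad p=0\ \text{ on }\partial\Omega,\qquad p(T)=0. \tag{2.3}$$

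If $T=+\infty$, we take the unique bounded solution. Comparison gives a constant $M$, independent of the time interval, of $z$ and of $n$, such that $|y|\le M$ and $|p|\le M$.

## 3. The optimal control problem

### 3.1. Optimal arcs

Time intervals have their endpoints in $\mathbb Z\cup\{\pm\infty\}$. An *arc* is a triple $\gamma=(y,u,p)$ on such an interval, where $u$ is $U$-valued, $y$ is an $X$-valued solution of the state equation, and $p$ is the adjoint state for a target $z$ bounded by $R+1$. We put $\|\gamma(t)\|=\|y(t)\|+\|u(t)\|+\|p(t)\|$.

A *variation* of $\gamma$ is a $U$-valued control $v$ that equals $u$ outside a bounded subinterval $[a,b]$. Its state $y_v$ equals $y$ up to time $a$. Its excess cost is

$$\mathcal E(v)=\frac12\int\big(\|y_v-z\|^2-\|y-z\|^2+\alpha\|v\|^2-\alpha\|u\|^2\big)\,dt,$$

which converges by (2.2). The arc is *optimal* if $\mathcal E(v)\ge0$ for all variations. On a bounded interval this says exactly that $u$ is a global solution of the control problem.

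Define, pointwise in $(x,t)$,

$$\Phi(w)=\tfrac12w^2-p\,\big(f(y+w)-f(y)-f'(y)w\big).$$

LEMMA 3.1 *For every arc and every variation,*

$$\mathcal E(v)=\int\Big[(p+\alpha u,v-u)+\frac\alpha2\|v-u\|^2+\int_\Omega\Phi(y_v-y)\,dx\Big]dt. \tag{3.1}$$

*An optimal arc satisfies $u(t)=P_U(-p(t)/\alpha)$, where $P_U$ is the projection onto $U$.*

Proof. Multiplying (2.3) by $y_v-y$ and integrating by parts gives (3.1). Apply it to $u+\tau(v-u)$ and let $\tau\downarrow0$. For an optimal arc this yields $\int(p+\alpha u,v-u)\,dt\ge0$ for all variations, which is the projection formula. ■

### 3.2. Determining modes

We call two optimal arcs $\gamma_1,\gamma_2$ *comparable* on a bounded interval $I=[s,T]$ if both are defined on $I$ and their targets coincide there. The arcs may extend beyond $I$. Write $\delta y=y_2-y_1$, define $\delta u$ and $\delta p$ likewise, and set

$$d(t)=\|\delta y(t)\|^2+\|\delta p(t)\|^2,\qquad \ell(t)=-(\delta p+\alpha\,\delta u,\delta u).$$

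Then $d\le C$. The projection formula gives $\|\delta u\|\le\|\delta p\|/\alpha$ and $0\le\ell\le\|\delta p\|^2/\alpha$. Let $\mathcal E_i$ and $\Phi_i$ correspond to $\gamma_i$. On $I$,

$$\begin{aligned}\partial_t\delta y+A\delta y+f(y_2)-f(y_1)&=\delta u,\\ -\partial_t\delta p+A^*\delta p+f'(y_2)\delta p&=\Phi_1'(\delta y).\end{aligned} \tag{3.2}$$

Let $\Pi_jw\in\mathbb R^n$ have components $\int_0^1(w(j+t),\phi_k(t))\,dt$. For a weight $\kappa$, put

$$\beta(\kappa)=\kappa(s)\|\delta y(s)\|^2+\kappa(T)\|\delta p(T)\|^2.$$

The next lemma is a space-time version of the determining modes of Foias & Prodi (1967).

LEMMA 3.2 *There is $n_0$ such that, for $n\ge n_0$, for all arcs comparable on $I$, and for every positive Lipschitz weight with $|\dot\kappa|\le\mu\kappa$,*

$$\sup_I\kappa d+\int_I\kappa d\,dt\le C\sum_{j=s}^{T-1}\kappa(j)|\Pi_j\delta y|^2+C\beta(\kappa). \tag{3.3}$$

Proof. Since $f'\ge0$ and $|\Phi_1'(\delta y)|\le C|\delta y|$, equations (3.2) give

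$$\begin{aligned}\frac d{dt}\big(\kappa\|\delta y\|^2\big)+\frac\mu2\kappa\|\delta y\|_{H^1}^2&\le C\kappa\|\delta p\|^2,\\ -\frac d{dt}\big(\kappa\|\delta p\|^2\big)+\frac\mu2\kappa\|\delta p\|_{H^1}^2&\le C\kappa\|\delta y\|^2.\end{aligned} \tag{3.4}$$

Put $Z=\int_I\kappa\big(\|\delta y\|_{H^1}^2+\|\partial_t\delta y\|_{H^{-1}}^2\big)dt$. Integrate the second inequality, then the first, and use (3.2) to bound $\partial_t\delta y$. We obtain

$$\sup_I\kappa d+\int_I\kappa d\,dt+Z\le C_1\Big(\int_I\kappa\|\delta y\|^2dt+\beta(\kappa)\Big),$$

with $C_1$ independent of $n$.

The space $\mathcal W=L^2(0,1;H_0^1)\cap H^1(0,1;H^{-1})$ is compactly embedded in $L^2(\Omega\times]0,1[)$. Hence

$$\int_0^1\|w\|^2dt\le|\Pi_0w|^2+\tau_n\|w\|_{\mathcal W}^2,\qquad \tau_n\downarrow0.$$

On a unit interval $\kappa$ varies by a factor less than 3, so

$$\int_I\kappa\|\delta y\|^2dt\le3\sum_j\kappa(j)|\Pi_j\delta y|^2+9\tau_nZ.$$

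Choose $n_0$ with $9C_1\tau_{n_0}\le1$. ■

### 3.3. Exchanging two optimal controls

Let

$$\omega(\tau)=\tau+\max\{|f''(a)-f''(b)|:\ |a|,|b|\le M,\ |a-b|\le\tau\}.$$

For $W\subset I$ define

$$D(W)=\int_W\ell\,dt+\int_W\!\int_\Omega\omega(|\delta y|)\,(\delta y^2+\delta p^2)\,dx\,dt.$$

We always have $0\le D(W)\le C\int_Wd\,dt$. The following estimate is a nonlinear counterpart of the IMS localization formula of spectral theory.

LEMMA 3.3 *Let $\gamma_1,\gamma_2$ be comparable on $I\supset[a-m,b+m]$, where $a\le b$ and $m\ge1$ are integers. Put*

$$W=[a-m,a]\cup[b,b+m],\qquad\chi(t)=\big(1-\operatorname{dist}(t,[a,b])/m\big)_+.$$

*Then the variation $v_1=u_1+\chi\,\delta u$ of $\gamma_1$ and the function $\zeta=y_{v_1}-y_1-\chi\,\delta y$ satisfy*

$$\mathcal E_1(v_1)+\int\|\zeta\|^2dt\le C\mathcal R,\qquad\text{where }\ \mathcal R=D(W)+m^{-2}\int_Wd\,dt.$$

Proof. Let $\hat y=y_1+\chi\delta y$ and $h=(1-\chi)f(y_1)+\chi f(y_2)-f(\hat y)$. Then $|h|\le C\mathbf 1_W\,\delta y^2$ and

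$$\partial_t\zeta+A\zeta+f(\hat y+\zeta)-f(\hat y)=-\dot\chi\,\delta y+h,\qquad\zeta(a-m)=0. \tag{3.5}$$

The energy estimate gives $\int\|\zeta\|^2dt\le C\mathcal R$.

All values of $y_1,y_2,\hat y,y_{v_1}$ lie in $[-M,M]$. Taylor's formula therefore gives

$$\Phi_1(\chi\delta y+\zeta)=\Phi_1(\chi\delta y)+\Phi_1'(\chi\delta y)\zeta+O(\zeta^2).$$

Since $\chi\in\{0,1\}$ outside $W$, we also have

$$\begin{aligned}|\Phi_1(\chi\delta y)-\chi^2\Phi_1(\delta y)|&\le C\mathbf 1_W\,\omega(|\delta y|)\,\delta y^2,\\ |\Phi_1'(\chi\delta y)-\chi\Phi_1'(\delta y)|&\le C\mathbf 1_W\,\omega(|\delta y|)\,|\delta y|.\end{aligned}$$

Test the second equation of (3.2) with $\chi\zeta$ and use (3.5):

$$\begin{aligned}\iint\chi\,\Phi_1'(\delta y)\,\zeta&=\iint\dot\chi\,\delta p\,\zeta+\iint\chi\,\delta p\,\big[-\dot\chi\,\delta y+h+(f'(y_2)-f'(\hat y))\zeta+O(\zeta^2)\big]\\&=-\int\chi\dot\chi\,(\delta p,\delta y)\,dt+O(\mathcal R).\end{aligned}$$

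The last step uses Young's inequality, $|\delta p|\le2M$, and $\chi|f'(y_2)-f'(\hat y)|\le C\mathbf 1_W|\delta y|$. Combining these estimates,

$$\iint\Phi_1(y_{v_1}-y_1)=\iint\chi^2\Phi_1(\delta y)-\int\chi\dot\chi\,(\delta p,\delta y)\,dt+O(\mathcal R). \tag{3.6}$$

By symmetry, (3.6) holds for the variation $v_2=u_2-\chi\delta u$ of $\gamma_2$, with $\Phi_2(-\delta y)$ in place of $\Phi_1(\delta y)$.

The control terms of (3.1) for $v_1$ and $v_2$ add up to

$$\chi\ell+\alpha\chi^2\|\delta u\|^2=\chi(1-\chi)\ell-\chi^2(\delta p,\delta u).$$

A direct computation from (3.2) gives

$$\frac d{dt}(\delta p,\delta y)=(\delta p,\delta u)-\int_\Omega\big[\Phi_1(\delta y)+\Phi_2(-\delta y)\big]dx.$$

Consequently

$$\mathcal E_1(v_1)+\mathcal E_2(v_2)=\int\chi(1-\chi)\ell\,dt-\int\frac d{dt}\big[\chi^2(\delta p,\delta y)\big]dt+O(\mathcal R)=O(\mathcal R).$$

Since $\mathcal E_2(v_2)\ge0$, the lemma follows. ■

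### 3.4. Permanent memory without noise

Take $\Omega=]-\pi,\pi[$, $A=-\partial_x^2$, $\alpha=1$ and $U=\{b\sin x:|b|\le1\}$. Let $f$ satisfy (H2), with $f(y)=y+\eta y^2$ on $[-2,2]$ and $0<\eta\le1/8$. Put $\psi=\cos(x/2)$ and take the steady target

$$z_d=-\frac{5k}{4\eta}\,\psi,\qquad\text{where }\ k\,(\sin^2x,\psi)=\frac{9\pi}2.$$

Let $s=0$ and $g=\varepsilon\sin x$ with $|\varepsilon|\le1/2$. For $u=b(t)\sin x$, the maximum principle gives $|y|\le2$ and $|y-a(t)\sin x|\le4\eta$, where $\dot a+2a=b$ and $a(0)=\varepsilon$. Moreover

$$\frac d{dt}(y,\psi)+\frac54(y,\psi)=-\eta\,(y^2,\psi),\qquad (y,\psi)=O(\eta).$$

Hence

$$J(u)-\frac T2\|z_d\|^2=\int_0^T\Big(\frac\pi2b^2-4\pi a^2\Big)dt+O(\eta T+1).$$

Comparison with $b\equiv1$ shows that every optimal control satisfies $T^{-1}\int_0^Ta^2dt\ge1/8-O(\eta+1/T)$.

The reflection $x\mapsto-x$ turns an optimal state for $g$ into an optimal state for $-g$. Fix a small $\eta$. The time average of the squared distance between these two states then stays bounded below as $T\to\infty$, however small $\varepsilon$ is. So the conclusions of Theorems 5.1 and 6.1 fail for $\sigma=0$.

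## 4. Quadratic growth and contraction

A *window* $W$ is a finite union of compact intervals with integer endpoints; single points are allowed. Let $\#W$ be the number of integers in $W$, and put

$$\kappa_W(t)=e^{-\mu\operatorname{dist}(t,W)}.$$

We write $\kappa_a$ for $\kappa_{\{a\}}$.

DEFINITION 4.1 *An arc has $\nu$-growth on $W$ if every variation $v$ satisfies*

$$\mathcal E(v)\ge\nu\sum_j\kappa_W(j)\,|\Pi_j(y_v-y)|^2,$$

*where $j$ runs over the unit intervals on which the arc is defined.*

This is a global inequality: $v$ need not be close to $u$. An arc with $2\nu$-growth on each of two windows has $\nu$-growth on their union.

### 4.1. The probability of growth

The next proof uses the sliding paraboloids of the Alexandrov–Bakelman–Pucci method (see Savin, 2007).

PROPOSITION 4.1 *On any bounded interval, problem $(\mathcal P_0)$ almost surely has a unique optimal arc, which we call the reference arc. There is $C_0\ge1$ such that, for every window $W$ and $0<\nu\le\sigma/C_0$,*

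$$\mathbb P(\text{the arc has $\nu$-growth on }W)\ge\exp(-C_0\,\nu\,\#W/\sigma). \tag{4.1}$$

Proof. Put $x(v)=(\Pi_jy_v)_{s\le j<T}$. Its components are bounded by $M_1=M|\Omega|^{1/2}$. Up to a term independent of $v$, the cost is $J_0(v)-\xi\cdot x(v)$, where $J_0$ is the cost for $\bar z$ and $\xi$ is uniform in $Q=[-\sigma,\sigma]^{n(T-s)}$. Let $G\subset Q$ be the set where some optimal arc has $\nu$-growth on $W$. It is closed, by weak compactness of the admissible controls.

Let $E$ be the diagonal matrix equal to $E_j=2\nu\kappa_W(j)$ on block $j$. Put

$$Q'=\prod_j[-\sigma+M_1E_j,\ \sigma-M_1E_j]^n.$$

For each $\eta\in Q'$, choose a minimizer $u_\eta$ of the weakly lower semicontinuous functional

$$\Psi_\eta(v)=J_0(v)-\eta\cdot x(v)-\tfrac12\,x(v)\cdot Ex(v).$$

Set $x_\eta=x(u_\eta)$ and $\xi(\eta)=\eta+Ex_\eta\in Q$. Then

$$J_0(v)-\xi(\eta)\cdot x(v)=\Psi_\eta(v)+\tfrac12(x(v)-x_\eta)\cdot E(x(v)-x_\eta)+\text{const},$$

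so $\xi(\eta)\in G$.

Comparing the minimizers for $\eta$ and $\eta'$ gives $(\eta-\eta')\cdot(x_\eta-x_{\eta'})\ge0$. Therefore

$$(\xi(\eta)-\xi(\eta'))\cdot E^{-1}(\eta-\eta')\ge(\eta-\eta')\cdot E^{-1}(\eta-\eta').$$

Thus $\eta\mapsto\xi(\eta)$ is injective, and its inverse is 1-Lipschitz for the Euclidean norm defined by $E^{-1}$. Such a map does not increase Lebesgue outer measure. Hence

$$\mathbb P(G)\ge\frac{|Q'|}{|Q|}=\prod_j\big(1-M_1E_j/\sigma\big)^n.$$

We have $\sum_j\kappa_W(j)\le C\,\#W$, and $1-\tau\ge e^{-2\tau}$ on $[0,\frac12]$. This gives the bound in (4.1).

On $G$, all optimal controls have the same $x(u)$. They also share $y(s)=0$ and $p(T)=0$, so they coincide by Lemma 3.2. Letting $\nu\downarrow0$ proves almost sure uniqueness. ■

### 4.2. A Lyapunov function

Let $\gamma_1,\gamma_2$ be comparable on $I$. For integers $a\le b$ in $I$, define

$$\Lambda(a,b)=\inf_v\Big\{\mathcal E_1(v)+\int_I\kappa_{[a,b]}\,\|y_v-y_2\|^2dt\Big\}+\beta(\kappa_{[a,b]}),$$

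where $v$ runs over the variations of $\gamma_1$. This is the price, in the first problem, of following the second trajectory on $[a,b]$. The trajectory is followed only up to a penalty, so no controllability is needed. Since $\kappa_{[a,b]}$ increases with the interval $[a,b]$, so does $\Lambda(a,b)$.

LEMMA 4.1 *(i) If $\gamma_1$ has $\nu$-growth on $W\subset[a,b]$ and $0<\nu\le1$, then*

$$\sup_I\kappa_Wd+\int_I\kappa_Wd\,dt\le C\nu^{-1}\Lambda(a,b). \tag{4.2}$$

*(ii) If $W=[a-m,a]\cup[b,b+m]\subset I$, then*

$$\Lambda(a,b)\le CD(W)+Cm^{-2}\int_I\kappa_Wd\,dt+\beta(\kappa_{[a,b]}). \tag{4.3}$$

*(iii) If $[a-1,b+1]\subset I$, then*

$$\Lambda(a,b)\le C\int_I(\kappa_a+\kappa_b)\,d\,dt+\beta(\kappa_{[a,b]})\le C. \tag{4.4}$$

Proof. (i) Write $\delta y=(y_v-y_1)-(y_v-y_2)$. Then

$$\sum_{j=s}^{T-1}\kappa_W(j)|\Pi_j\delta y|^2\le2\nu^{-1}\mathcal E_1(v)+6\int_I\kappa_W\|y_v-y_2\|^2dt.$$

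Use $\kappa_W\le\kappa_{[a,b]}$, take the infimum over $v$, and apply Lemma 3.2.

(ii) Take the variation $v_1$ of Lemma 3.3, for which $y_{v_1}-y_2=\zeta-(1-\chi)\delta y$. It remains to check that

$$(1-\chi)^2\kappa_{[a,b]}\le Cm^{-2}\kappa_W.$$

On $[a,b]$ the left side vanishes. On $W$ the inequality holds because $\tau^2e^{-\mu\tau}$ is bounded for $\tau\geq0$. Outside $[a-m,b+m]$ we have $\kappa_{[a,b]}=e^{-\mu m}\kappa_W$.

(iii) This is (ii) with $m=1$. ■

PROPOSITION 4.2 *There is $K\ge1$ with the following property. Let $W=[a-m,a]\cup[b,b+m]\subset I$, and let $\gamma_1$ have $\nu$-growth on $W$, with $\nu\le1$. Then*

$$\Lambda(a,b)\le\tfrac12\Lambda(a-m,b+m)$$

*in each of these cases:*

*(i) $\nu\ge K/m$;*

*(ii) $\nu\ge K/m^2$ and $D(W)\le2m^{-2}\sup_Wd$.*

Proof. Put $\Lambda^+=\Lambda(a-m,b+m)$. For $0\le i\le m$ we have $\beta(\kappa_{[a-i,b+i]})\le e^{-\mu(m-i)}\Lambda^+$. Also

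$$\sum_{i=0}^{m-1}(\kappa_{a-i}+\kappa_{b+i})\le C\kappa_W.$$

By monotonicity, (4.4) and (4.2),

$$\Lambda(a,b)\le\frac1m\sum_{i=0}^{m-1}\Lambda(a-i,b+i)\le\frac Cm\Big(\int_I\kappa_Wd\,dt+\Lambda^+\Big)\le\frac C{m\nu}\Lambda^+.$$

This proves (i). Under the condition on $D(W)$ in (ii), estimates (4.3) and (4.2) give

$$\Lambda(a,b)\le\Big(\frac C{m^2\nu}+e^{-\mu m}\Big)\Lambda^+\le\frac C{m^2\nu}\Lambda^+.\qquad■$$

## 5. Sensitivity results for arbitrary nominal targets

For $t\in\mathbb Z$ and $0<\varepsilon<1$, the *memory* $L(t,\varepsilon)$ is the least integer $L\ge1$ with the following property. Any two optimal arcs for $z_d$ whose intervals contain $[t-L,t+L]$ satisfy

$$\|\gamma_1(\tau)-\gamma_2(\tau)\|\le\varepsilon\qquad\text{for }|\tau-t|\le1.$$

We set $L(t,\varepsilon)=\infty$ if there is no such integer. The definition covers all initial data in $X$, all horizons and all global solutions simultaneously.

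THEOREM 5.1 *Assume (H1)–(H4). For all $t\in\mathbb Z$, $0<\varepsilon<1$ and $k\ge1$,*

$$\mathbb P\Big(L(t,\varepsilon)>C_\sigma\,k\,\big(k+\log(1/\varepsilon)\big)\Big)\le e^{-k}.$$

*In particular $\mathbb E\,L(t,\varepsilon)\le C_\sigma(1+\log(1/\varepsilon))$. The constants do not depend on $\bar z$.*

Proof. Let $\mathcal O(t,L)$ be the set of arcs that are defined at least on $[t-L,t+L]$ and are optimal for some target bounded by $R+1$ and equal to $z_d$ on that interval. Put

$$\Delta(t,L)=\sup_{\gamma_1,\gamma_2\in\mathcal O(t,L)}\ \sup_{[t-L,t+L]}\kappa_t\,d.$$

This variable depends only on the blocks $\xi_j$ with $t-L\le j<t+L$. By the triangle inequality, we lose only a factor 4 if we take for $\gamma_1$ the reference arc on $I=[t-L,t+L]$. We do so in both steps.

**Step 1: decay with positive probability.** Set

$$m=\lceil2C_0K/\sigma\rceil,\qquad\nu=K/m,\qquad q=e^{-4C_0K/\sigma}. \tag{5.1}$$

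For $1\le i\le h:=\lfloor(L-1)/m\rfloor$, let

$$W_i=\{\tau:\ (i-1)m\le|\tau-t|\le im\}.$$

Since $\#W_i\le4m$, the arc $\gamma_1$ has $\nu$-growth on $W_i$ with probability at least $q$. The number of such indices is at most $h$ and has mean at least $qh$. It is therefore at least $qh/2$ with probability at least $q/2$.

On that event, Proposition 4.2(i), monotonicity and (4.4) give

$$\Lambda(t,t)\le C\,2^{-qh/2}\qquad\text{for every }\gamma_2\in\mathcal O(t,L).$$

With probability at least $1-q/4$, the arc $\gamma_1$ has $\sigma q/(4C_0)$-growth on $\{t\}$. By (4.2),

$$\mathbb P\big(\Delta(t,L)\le C_\sigma e^{-c_\sigma L}\big)\ge q/4. \tag{5.2}$$

**Step 2: decay with high probability.** Let $L=2il$ with integers $i,l\ge1$. Apply (5.2), with radius $l$, at the points $t\pm(2j-1)l$, $1\le j\le i$. These $2i$ events are independent. Except with probability $2(1-q/4)^i$, one of them occurs at a point $a<t$ and one at a point $b>t$.

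Both $\gamma_1$ and $\gamma_2$ belong to $\mathcal O(a,l)$, so

$$\int_I\kappa_ad\,dt\le2l\,\Delta(a,l)+Ce^{-\mu l}.$$

The same holds at $b$, and $\beta(\kappa_{[a,b]})\le Ce^{-\mu l}$. By (4.4), after decreasing $c_\sigma$,

$$\Lambda(t,t)\le\Lambda(a,b)\le C_\sigma e^{-2c_\sigma l}.$$

Except with probability $e^{-c_\sigma l}$, the arc $\gamma_1$ has $(\sigma/C_0)e^{-c_\sigma l}$-growth on $\{t\}$. Using (4.2) again,

$$\mathbb P\big(\Delta(t,2il)>C_\sigma e^{-c_\sigma l}\big)\le2(1-q/4)^i+e^{-c_\sigma l}.$$

It remains to take $i=\lceil C_\sigma'k\rceil$ and $l=\lceil C_\sigma'(k+\log(1/\varepsilon))\rceil$, with $C'_\sigma$ large enough. ■

COROLLARY 5.1 *Assume (H1)–(H4). Almost surely there is exactly one optimal arc $\gamma^*=(y^*,u^*,p^*)$ for $z_d$ on $\mathbb R$. Estimate (4.1) holds for $\gamma^*$. Almost surely, for all large integers $t$, every optimal arc $\gamma$ for $z_d$ whose interval contains $[0,2t]$ satisfies*

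$$\|\gamma(t)-\gamma^*(t)\|\le\exp(-c_\sigma t/\log t).$$

Proof. Almost surely $L(t,\varepsilon)$ is finite for all $t$ and $\varepsilon$. This gives uniqueness. It also shows that the reference arcs $\gamma^L$ on $[-L,L]$ converge, locally uniformly in time, to an arc $\gamma^*$.

Let $v$ be a variation of $\gamma^*$ on $[a,b]$. Let $v^L$ equal $v$ on $[a,b]$ and $u^L$ elsewhere. The differences $y_{v^L}-y^L$ converge locally uniformly to $y_v-y^*$. They vanish before $a$ and are bounded in norm by $Ce^{-\mu(t-b)}$ after $b$. By dominated convergence, the excess costs and the sums in Definition 4.1 converge.

Hence $\gamma^*$ is optimal, and it has $\nu$-growth on $W$ whenever infinitely many $\gamma^L$ do. Fatou's lemma gives (4.1) for $\gamma^*$. The last assertion follows from Theorem 5.1 with $k=2\log t$ and the Borel–Cantelli lemma. ■

## 6. Exponential sensitivity results

### 6.1. The role of polyhedricity

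The set $U$ is *polyhedric* if

$$\overline{\mathbb R_+(U-u)}\cap\eta^\perp=\overline{\mathbb R_+(U-u)\cap\eta^\perp}$$

for every $u\in U$ and every vector $\eta$ normal to $U$ at $u$. Finite dimensional polytopes are polyhedric. So are the sets $\{u_a\le u\le u_b\}$, which include controls localized in a subdomain.

We use the following theorem of Mignot (1976) and Haraux (1977). If $U$ is polyhedric, then for each $w\in L^2(\Omega)$ there is a closed convex cone $\mathcal C$ such that, for every $h\in L^2(\Omega)$,

$$\frac{P_U(w+\tau h)-P_U(w)}\tau\to P_{\mathcal C}h\quad\text{strongly as }\tau\downarrow0.$$

LEMMA 6.1 *Let $U$ be polyhedric. Fix an optimal arc $\gamma_1$, a compact interval $W$ in its domain, and $\eta>0$. There is $\varepsilon>0$ such that every $\gamma_2$ comparable with $\gamma_1$ on $W$ satisfies*

$$\sup_Wd\le\varepsilon^2\quad\Longrightarrow\quad D(W)\le\eta\sup_Wd.$$

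Proof. Consider a sequence of arcs with $0<\tau_k^2=\sup_Wd_k\to0$. It suffices to show that $D_k(W)/\tau_k^2\to0$ along a subsequence.

By (3.2) and (3.4), the quotients $\delta y_k/\tau_k$ and $\delta p_k/\tau_k$ are bounded in $L^2(W;H_0^1)\cap H^1(W;H^{-1})$. A subsequence converges strongly in $L^2(\Omega\times W)$, and in $L^2(\Omega)$ for almost every $t$. The functions $\omega(|\delta y_k|)$ are uniformly bounded and tend to zero in measure. So the second term of $D_k(W)$ is $o(\tau_k^2)$.

Let $h(t)$ be the limit of $-\delta p_k(t)/(\alpha\tau_k)$. Since $P_U$ is Lipschitz, the quoted theorem gives $\delta u_k(t)/\tau_k\to P_{\mathcal C(t)}h(t)$ for almost every $t$. Therefore

$$\ell_k(t)/\tau_k^2\to\alpha\big(h-P_{\mathcal C(t)}h,\ P_{\mathcal C(t)}h\big)=0,$$

because $\mathcal C(t)$ is a cone. As $0\le\ell_k/\tau_k^2\le1/\alpha$, dominated convergence completes the proof. ■

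### 6.2. The main theorem

Let $\theta$ be the shift $(\theta\xi)_j=\xi_{j+1}$.

THEOREM 6.1 *Assume (H1)–(H4), and let $\bar z$ be independent of time or 1-periodic. There are a deterministic $\lambda>0$ and an almost surely finite random variable $\Gamma$ such that, with $\Gamma_j=\Gamma(\theta^j\xi)$, the following holds almost surely.*

*(i) Every optimal arc $\gamma$ for $z_d$ on an interval with endpoints $s<T\le+\infty$, $s\in\mathbb Z$, satisfies on that interval*

$$\|\gamma(t)-\gamma^*(t)\|\le\Gamma_se^{-\lambda(t-s)}+\Gamma_Te^{-\lambda(T-t)}.$$

*The last term is omitted if $T=+\infty$.*

*(ii) For every $g\in X$, every optimal arc $\gamma$ for $z_d$ on $[0,+\infty[$ with initial datum $g$ satisfies*

$$\|\gamma(t)-\gamma^*(t)\|\le\Gamma e^{-\lambda t}\,\|g-y^*(0)\|,\qquad t\ge0.$$

*One can take $\lambda\ge e^{-C/\sigma}$. If $U$ is polyhedric, one can take $\lambda\ge c\sigma$.*

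Proof. We take $\gamma_1=\gamma^*$ and $\gamma_2=\gamma$. By periodicity and uniqueness, replacing $\xi$ by $\theta\xi$ translates $\gamma^*$ by one unit of time.

**Good intervals.** For general $U$, take $m,\nu,q$ from (5.1). Call the interval $[im,(i+1)m]$ *good* if $\gamma^*$ has $2\nu$-growth on it. By Corollary 5.1, this has probability at least $q$.

For polyhedric $U$, take instead

$$m=\lceil16C_0K/\sigma\rceil,\qquad\nu=K/m^2,\qquad q=1/2.$$

By (4.1), $2\nu$-growth on $[im,(i+1)m]$ has probability at least $1-4C_0K/(m\sigma)\ge3/4$. Consider also the event that the implication of Lemma 6.1 holds on this interval, with $\eta=m^{-2}$ and $\varepsilon=\varepsilon_0$. Its probability does not depend on $i$ and tends to 1 as $\varepsilon_0\downarrow0$. Fix a deterministic $\varepsilon_0\in]0,1[$ for which it is at least $3/4$. In this case call the interval *good* if both events occur. Again the probability is at least $q$.

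In either case put $\lambda=q/(10m)$. This gives the stated lower bounds for $\lambda$.

**The basic estimate.** For $t\in\mathbb Z$ put $h=\lfloor|t|/2\rfloor$. Almost surely, the following hold for all large $|t|$.

(a) Each of $[t-h,t]$ and $[t,t+h]$ contains at least $q|t|/(3m)$ good intervals. This is Birkhoff's theorem for the Bernoulli shift $\theta^m$.

(b) The arc $\gamma^*$ has $t^{-2}$-growth on $\{t\}$. This follows from (4.1) and the Borel–Cantelli lemma.

(c) In the polyhedric case, $L(\tau,\varepsilon_0)\le|\tau|/3\le|t|/2$ for all integers $\tau\in[t-h,t+h]$. This follows from Theorem 5.1 and the Borel–Cantelli lemma.

Let $\gamma$ be any optimal arc for $z_d$. Let $I\supset[t-|t|,t+|t|]$ be any bounded interval in its domain, and form $\Lambda$ on $I$. In the polyhedric case, (c) gives $d\le\varepsilon_0^2$ on $[t-h,t+h]$.

Pair the good intervals in (a), one on each side of $t$, moving outwards. Proposition 4.2 applies to each pair, in form (i) for general $U$ and in form (ii) for polyhedric $U$. By monotonicity,

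$$\Lambda(t,t)\le2^{-q|t|/(3m)}\,\Lambda(t-h,t+h).$$

Since $\frac13\log2>\frac15$, property (b) and (4.2) give

$$\sup_{I\cap[t-1,t+1]}d\le B\,e^{-2\lambda|t|}\,\Lambda(t-h,t+h), \tag{6.1}$$

where $B=B(\xi)<\infty$ is independent of $t$, $\gamma$ and $I$. At each of the finitely many remaining integers $t$, the arc $\gamma^*$ almost surely has some positive growth on $\{t\}$. After enlarging $B$, estimate (6.1) therefore holds for all $t\in\mathbb Z$.

**Proof of (i).** Consider a time $\tau$ that is at least as close to $s$ as to $T$. Shift so that $s=0$, and put $t=\lfloor\tau\rfloor$. If $t=0$, use the boundedness of arcs. If $t\ge1$, apply (6.1) with $I=[0,2t]$, and bound $\Lambda$ by (4.4). If instead $\tau$ is closer to $T$, shift so that $T=0$ and use $t=\lceil\tau\rceil$, $I=[2t,0]$.

**Proof of (ii).** Take $I=[0,2b]$ with $b$ a large integer. Repeat the proof of Lemma 3.3 on $t\ge0$, with $\chi=1$ on $[0,b]$ and the single ramp $W=[b,b+1]$.

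There are two changes. First, $\zeta(0)=-\delta y(0)$, which adds $C\|\delta y(0)\|^2$ to the bound for $\int\|\zeta\|^2dt$. Second, the integrations by parts in time leave boundary terms $\pm(\delta p(0),\delta y(0))$. In place of (4.4) we obtain

$$\Lambda(0,b)\le C\|\delta y(0)\|\sqrt{d(0)}+C\int_I\kappa_bd\,dt+Ce^{-\mu b}.$$

By (i), the last two terms tend to zero as $b\to\infty$. For each integer $t\ge0$, estimate (6.1) and monotonicity then give

$$\sup_{[t,t+1]}d\le CBe^{-2\lambda t}\,\|\delta y(0)\|\sqrt{d(0)}.$$

The case $t=0$ yields $\sqrt{d(0)}\le CB\|\delta y(0)\|$. Substituting this bound proves (ii). Both parts hold with $\Gamma=C(1+B)$. ■

### 6.3. The optimal value function

Let $\mathcal V_T(g)$ be the optimal value of $(\mathcal P_g)$ on $[0,T]$. The next statement is a parabolic counterpart of the convergence theorem of Iturriaga, Khanin & Zhang (2020).

COROLLARY 6.1 *Under the assumptions of Theorem 6.1, almost surely there is a function $\mathcal V_\infty$ on $X$ such that, for all integers $T\ge2$,*

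$$\sup_{g\in X}\big|\mathcal V_T(g)-\mathcal V_T(0)-\mathcal V_\infty(g)\big|\le C\,\Gamma e^{-\lambda T/2}.$$

Proof. Let $T'\ge T$ and $t=\lfloor T/2\rfloor$. Take optimal arcs from $g_1$ on $[0,T]$ and from $g_2$ on $[0,T']$. By (6.1) and (4.4), their states at time $t$ differ by at most $C\Gamma e^{-\lambda t}$.

Exchange the two controls after time $t$. By (2.2), the cost of a fixed control is a Lipschitz function of the starting state in $X$, uniformly in the horizon. Hence

$$\mathcal V_{T'}(g_1)+\mathcal V_T(g_2)\le\mathcal V_T(g_1)+\mathcal V_{T'}(g_2)+C\Gamma e^{-\lambda t}.$$

Taking $(g_1,g_2)=(g,0)$ and then $(0,g)$ shows that $\mathcal V_T-\mathcal V_T(0)$ is uniformly Cauchy, at the stated rate. ■

REMARK 6.1 *Three questions remain open here. For nonperiodic $\bar z$, we obtain the almost sure bound $\exp(-c_\sigma t/\log t)$ and not a pure exponential. We do not know whether the linear dependence of $\lambda$ on $\sigma$ is optimal. Finally, the constant $C_\sigma$ of Theorem 5.1 is not shown to be polynomial in $1/\sigma$.*

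## References

BERGOUNIOUX, M. and MERABET, N. (2000) Sensitivity analysis for optimal control of problems governed by semilinear parabolic equations. *Control and Cybernetics*, **29**, 4.

E, W., KHANIN, K., MAZEL, A. and SINAI, YA. (2000) Invariant measures for Burgers equation with stochastic forcing. *Annals of Mathematics*, **151**, 877–960.

FOIAS, C. and PRODI, G. (1967) Sur le comportement global des solutions non-stationnaires des équations de Navier-Stokes en dimension 2. *Rend. Sem. Mat. Univ. Padova*, **39**, 1–34.

GRÜNE, L., SCHALLER, M. and SCHIELA, A. (2021) Abstract nonlinear sensitivity and turnpike analysis and an application to semilinear parabolic PDEs. *ESAIM: COCV*, **27**. arXiv:2008.13001.

HARAUX, A. (1977) How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities. *J. Math. Soc. Japan*, **29**, 615–631.

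ITURRIAGA, R. and KHANIN, K. (2003) Burgers turbulence and random Lagrangian systems. *Comm. Math. Phys.*, **232**, 377–428.

ITURRIAGA, R., KHANIN, K. and ZHANG, K. (2020) Exponential convergence of solutions for random Hamilton-Jacobi equations. *Stoch. PDE: Anal. Comp.*, **8**. arXiv:1703.10218.

KHANIN, K. and ZHANG, K. (2017) Hyperbolicity of minimizers and regularity of viscosity solutions for a random Hamilton-Jacobi equation. *Comm. Math. Phys.*, **355**. arXiv:1201.3381.

MIGNOT, F. (1976) Contrôle dans les inéquations variationnelles elliptiques. *J. Functional Analysis*, **22**, 130–185.

OUHABAZ, E.M. (2005) *Analysis of Heat Equations on Domains.* Princeton University Press.

PIGHIN, D. (2021) The turnpike property in semilinear control. *ESAIM: COCV*, **27**. arXiv:2004.03269.

PORRETTA, A. and ZUAZUA, E. (2016) Remarks on long time versus steady state optimal control. In: *Mathematical Paradigms of Climate Science*, Springer, 67–89.

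SAVIN, O. (2007) Small perturbation solutions for elliptic equations. *Comm. Partial Differential Equations*, **32**, 557–578.

TRÉLAT, E., ZENG, X. and ZHANG, C. (2026) Global exponential turnpike properties for optimal control of the viscous Burgers equation. arXiv:2607.28042.

TRÉLAT, E., ZHANG, C. and ZUAZUA, E. (2018) Steady-state and periodic exponential turnpike property for optimal control problems in Hilbert spaces. *SIAM J. Control and Optimization*, **56**, 1222–1252.
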